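# LEAP: Matching the Heteroscedastic Oracle with a Linear Number of Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many samples are needed to adapt to unknown noise when evaluating a policy in a linear contextual bandit with reward variance $x^\top\Sigma_*x$. Existing guarantees for a general $\Sigma_*\in\mathbb R^{d\times d}$ rest on estimating this matrix and need at least order $d^2$ samples. We show that order $d$ samples suffice, for any rank of $\Sigma_*$ and without distributional assumptions on the features. Our algorithm, LEAP (**L**og-determinant **E**stimation for **A**daptive **P**olicy evaluation), predicts variances to relative accuracy long before $\Sigma_*$ can be identified. It has regret $\widetilde O(\sqrt d\,n^{-3/2})$ against weighted least squares with the true variances, on every design matrix for which the oracle's weights are bounded. It has the same regret against Neyman allocation, for any number of actions. Against the oracle that optimizes both actions and weights, a second algorithm attains $\widetilde O((Ad)^{1/4}n^{-5/4})$ with $A$ actions per context. We prove that all three rates are minimax optimal up to logarithms for budgets between linear and cubic in $d$. If $\Sigma_*$ is allowed to be indefinite, order $d^2$ samples become necessary.

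## 1 INTRODUCTION

An online test of a new policy is paid for in users, so each observation should count for as much as possible. When rewards are heteroscedastic, knowing their variances helps twice. It tells the experimenter which actions to take, and it tells her how to weight the rewards that come back. In practice the variances must be learned from the same small experiment.

We consider the model of Mukherjee et al. (2024), in which an action with feature $x\in\mathbb R^d$ has mean reward $x^\top\theta_*$ and variance $x^\top\Sigma_*x$. This model arises whenever each user has a private coefficient vector with mean $\theta_*$ and covariance $\Sigma_*$ (Hildreth and Houck, 1968). We let the features depend on a context, so the learner may never see the same feature twice.

Earlier work treats the number of entries of $\Sigma_*$ as the cost of adaptation. Mukherjee et al. (2024) state a regret bound of $\widetilde O(d^3n^{-3/2})$ for budgets $n\gtrsim d^4$. They argue that a factor $d^2$ is unavoidable because $\Sigma_*$ has to be estimated. Weltz et al. (2023) spend order $d^2(\sigma_{\max}/\sigma_{\min})^4$ samples, up to logarithms, on estimating the variances. Nearly linear budgets are known for rank-one $\Sigma_*$ with Gaussian features (Baby et al., 2023). With a thousand features, a quadratic requirement is a million observations. This leads to our question:

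> **Can a learner match the oracle that knows $\Sigma_*$ with a budget proportional to $d$, which is too small to identify $\Sigma_*$?**

We show that it can, and we determine the rates. Our contributions are as follows.

**1.** We give a rank-one recursion that predicts means and variances with average squared relative error $\widetilde O(\sqrt{d/n})$, along any adaptively chosen sequence of features (Theorem 1).

**2.** We obtain unbiased estimators that compete with three oracles (Theorems 2–4). Each oracle has mean squared error (MSE) of the form $V/n$, and the table gives the excess over $V$, up to logarithms. The first row is a finite-sample efficiency theorem for feasible generalized least squares.

| Problem | Oracle | $n\times$ regret |
|---|---|---|
| Weight logged data | Weighted least squares | $\sqrt{d/n}$ |
| Choose actions, stay unbiased without a model | Neyman allocation | $\sqrt{d/n}$ |
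| Choose actions and weights | Policy evaluation (PE) optimal design | $(Ad/n)^{1/4}$ |

**3.** We prove matching lower bounds. We also show that positive semidefiniteness is the reason for the saving: without it, all three problems need order $d^2$ samples (Theorem 5).

Appendix A.1 discusses further related work and the techniques that we borrow.

## 2 PRELIMINARIES

There is a finite set of contexts $s$, and there are $A$ actions. Each pair has a known nonzero feature $x(s,a)\in\mathbb R^d$. For the upper bounds we assume that the features span $\mathbb R^d$, since otherwise we can pass to their span. In round $t\le n$ the learner sees $s_t$, takes $a_t$ and receives $r_t$. We write $x_t=x(s_t,a_t)$.

**Assumption 1.** Given the past and $(s_t,a_t)$, the reward has mean $\mu(x_t)=x_t^\top\theta_*$ and variance $\sigma^2(x_t)=x_t^\top\Sigma_*x_t$, where $\Sigma_*\succeq0$. Its fourth central moment is at most $\kappa\sigma^4(x_t)$ for a known $\kappa\ge3$. Rewards are scaled so that $|\mu|\le1$ and $\sigma\le1$ on all features.

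We need no lower bound on the variances, and no bound on the norms of the features or parameters.

For a policy $b$ and a context distribution $\rho$, let $\mathbb E_b$ denote expectation over $s\sim\rho$ and $a\sim b(\cdot\mid s)$. The target policy $\pi$ has value $v(\pi)=w^\top\theta_*$, where $w=\mathbb E_\pi[x]$. An estimate $Y_n$ has loss $\mathcal L_n=\mathbb E(Y_n-v(\pi))^2$. Throughout, $c$ and $C$ are positive universal constants, and
$$
\lambda=\frac dn,\qquad D=d\Big(2+\log\frac nd\Big),\qquad \varepsilon=\sqrt{\frac{\kappa D}{n}} .
$$
The upper bounds assume $n\ge d$ and $\varepsilon\le1$, which imply $n\ge 6d$. For fixed $\kappa$, we have $\varepsilon\to0$ whenever $n/d\to\infty$.

## 3 ORACLE DESIGNS FOR POLICY EVALUATION

We first explain why counting parameters overstates the cost of adaptation. We then put the three oracles in a common form.

**Motivating Example:** Take $d/2$ user types and $d/2$ items, and give the pair $(i,j)$ the feature $e_i+e_{d/2+j}$. If $\Sigma_*$ were an arbitrary symmetric matrix, the $d^2/4$ variances would be unrelated, and a budget $n\ll d^2$ would say nothing about most of them. Now let $\Sigma_*\succeq0$, and imagine drawing $g_1,\dots,g_k$ from $N(0,\Sigma_*)$. For each fixed $x$, the average of $(g_j^\top x)^2$ typically equals $\sigma^2(x)$ up to a factor $1\pm O(k^{-1/2})$. So $kd$ numbers describe most of the variances accurately, whatever the features are.

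A *plan* is a behavior policy $b$ together with weights $h(s,a)$ such that $\mathbb E_b[hx]=w$. Its variance is $V(b,h)=\mathbb E_b[h^2\sigma^2]$. The following fact is classical.

**Proposition 1.** *Suppose that $\sigma>0$ and that $\mathbf A_b=\mathbb E_b[xx^\top/\sigma^2]$ is invertible. Then $\min_hV(b,h)=w^\top\mathbf A_b^{-1}w$.*

**Proof.** Let $u=\mathbf A_b^{-1}w$. Every plan satisfies $u^\top w=\mathbb E_b[h\,u^\top x]\le\sqrt{V(b,h)\,u^\top w}$. Equality holds for $h=u^\top x/\sigma^2$. ∎

### 3.1 Oracle Loss

In each of the following problems, the regret is $\mathcal R_n=\mathcal L_n-V/n$.

**Logged data.** Arbitrary features $x_1,\dots,x_n$ spanning $\mathbb R^d$ are given, with independent rewards and any target vector $w$. A plan is a vector $h$ with $\frac1n\sum_ih_ix_i=w$, and $\mathbb E_b$ is the average over rows. We set $V=\inf_h\frac1n\sum_ih_i^2\sigma^2(x_i)$. By Proposition 1, $V/n$ is the MSE of weighted least squares with the true variances.

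**Model-robust design.** An arbitrary fixed sequence of contexts is revealed online, and $\rho$ is its empirical distribution. The learner must be *design-unbiased*: for every fixed table of rewards $(r_t(a))$,
$$\mathbb EY_n=\frac1n\sum_{t,a}\pi(a\mid s_t)\,r_t(a).$$
The oracle uses $h=\pi/b$ with the Neyman allocation $b\propto\pi\sigma$. Thus $V=\frac1n\sum_t\big(\sum_a\pi(a\mid s_t)\sigma(x(s_t,a))\big)^2$.

**Full design.** Contexts are i.i.d. from a known $\rho$ with full support, such as a user base whose features are on record. Here $V$ is the infimum of $V(b,h)$ over all plans. With one context, $V/n$ is the loss of the PE-optimal design of Mukherjee et al. (2024).

In the first and third problems, an oracle may put enormous weight on a few rare observations. We account for this with a level $W\ge1$ chosen by the learner, and define
$$
V_W=\inf_{\text{plans}}\Big\{V(b,h)+9\,\mathbb E_b(h^2-W^2)_+\Big\}.
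$$
If an optimal plan has $|h|\le W$, then $V_W=V$. For example, with one context the optimal design has $|h|\sigma=\sqrt V$ on its support (Elfving, 1952), so $W=\sigma_{\max}/\sigma_{\min}$ suffices.

## 4 LEAP AND REGRET ANALYSIS

### 4.1 Details of Algorithm LEAP

LEAP combines a tracker of the reward moments with a sampling rule for each problem. Define
$$
\mathcal K=\{\Sigma\succeq0:x^\top\Sigma x\le1\text{ for all features }x\},\qquad \Theta=\{\theta:\theta\theta^\top\in\mathcal K\}.
$$
Both sets are compact and convex. The tracker maintains $(\theta_t,\Sigma_t)$ and predicts $\mu_t(x)=x^\top\theta_t$ and $\nu_t(x)=x^\top\Sigma_tx$.

> **Algorithm 1: the LEAP tracker**
>
> Start with $\theta_1=0$ and $\Sigma_1=\arg\max_{\Sigma\in\mathcal K}\det\Sigma$. In round $t$, given $x_t$ and a step size $\eta_t$:
>
> 1. Observe $r_t$. Add independent $N(0,\lambda x_t^\top\Sigma_1x_t)$ noise to obtain $y_t$.
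> 2. Set $z=(y_t-\mu_t(x_t))/\sqrt{\nu_t(x_t)}$ and $\psi=\min\{\eta_t(z^2-1),\,1/2\}$.
> 3. Set $\Sigma_{t+1}^{-1}=\Sigma_t^{-1}-\psi\,x_tx_t^\top/\nu_t(x_t)$.
> 4. Let $\theta_{t+1}$ be the projection of $\theta_t+\eta_tz\,\Sigma_{t+1}x_t/\sqrt{\nu_t(x_t)}$ onto $\Theta$ in the norm $\|\cdot\|_{\Sigma_{t+1}^{-1}}$.

The added noise makes the tracker aim at $\Sigma_\lambda=\Sigma_*+\lambda\Sigma_1\succ0$. We write $\nu(x)=x^\top\Sigma_\lambda x$, so that $\sigma^2\le\nu\le\sigma^2+\lambda$. The default step size is $\eta_t=\varepsilon/(40\kappa)$.

The sampling rules use the clipped prediction $\hat\nu_t=\min\{\nu_t,9\}$. They also use a convex cost that charges large weights at the worst-case variance. For $f\in[0,9]$, let
$$
\phi_f(h)=f\,q(h)+9\big(h^2-q(h)\big),\qquad
q(h)=\begin{cases}h^2,&|h|\le W,\\ 2W^2-(2W-|h|)_+^2,&|h|>W.\end{cases}
$$
For a function $f$ of the feature, put $J_f(b,h)=\mathbb E_b[\phi_{f(x)}(h)]$.

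**Logged data.** We read the rewards one at a time, and freeze each weight before reading its reward. For $t=1,\dots,n-2d$:

1. Let $\hat h^t$ minimize $J_{\hat\nu_t}$ among the plans that agree with the frozen weights.
2. Let $\Pi^t$ be the orthogonal projection onto $N_t=\{g\in\mathbb R^n:\sum_ig_ix_i=0,\ g_i=0\text{ for frozen }i\}$.
3. Draw $i$ with probability $\Pi^t_{ii}/\dim N_t$. Freeze $h_i=\hat h^t_i$, and pass $(x_i,r_i)$ to the tracker.

Finally, repeat step 1 once, freeze all remaining weights, and output $Y_n=\frac1n\sum_ih_ir_i$.

**Model-robust design.** Fix $\alpha\in(0,1]$. Let $S_t=\sum_a\pi(a\mid s_t)\sqrt{\hat\nu_t(x(s_t,a))}$, and use
$$b_t=\pi\sqrt{\hat\nu_t}/S_t,\qquad h_t=\pi/b_t,\qquad \eta_t=\alpha S_t^2/(26000\kappa).$$

**Full design.** Before seeing $s_t$, choose the plan $(b_t,h_t)$ that minimizes
$$
J_{\hat\nu_t}(b,h)+\frac1\gamma\,\mathbb E_{s\sim\rho}\sum_a\log\frac1{b(a\mid s)},\qquad \gamma=\frac{\sqrt{A/\varepsilon}}{W^2}. \tag{1}
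$$
This is a convex program in $(b,bh)$.

In both design problems we draw $a_t\sim b_t(\cdot\mid s_t)$, update the tracker, and finally output the doubly robust average
$$
Y_n=\frac1n\sum_t\Big\{w_t^\top\theta_t+h_t(s_t,a_t)\big(r_t-x_t^\top\theta_t\big)\Big\}. \tag{2}
$$
Here $w_t=w$ in the full design, and $w_t=\sum_a\pi(a\mid s_t)x(s_t,a)$ in the model-robust design. We assume that the convex programs are solved exactly.

### 4.2 Regret Analysis of LEAP

We measure the tracker by its squared relative error
$$
e_t(x)=\frac{\big(\sqrt{\nu_t(x)}-\sqrt{\nu(x)}\big)^2+\big(\mu_t(x)-\mu(x)\big)^2}{\nu_t(x)} .
$$

**Theorem 1 (Variance tracking).** *Let $x_t$ and $\eta_t\in[0,1/(40\kappa)]$ be chosen in any way before $r_t$ is seen. Then*
$$
\mathbb E\sum_t\eta_te_t(x_t)\le4D+120\kappa\,\mathbb E\sum_t\eta_t^2 .
$$
*With the default step size, $\mathbb E\sum_te_t(x_t)\le163\,n\varepsilon$.*

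**Proof (Overview).** The potential is twice the relative entropy of $N(\theta_*,\Sigma_\lambda)$ with respect to $N(\theta_t,\Sigma_t)$. It is a sum over $d$ eigendirections, and it starts below $D$. Its change in one round is bounded in terms of the one-dimensional marginals along $x_t$, so no second factor of $d$ appears. The full proof is in Appendix B.1. ∎

**Theorem 2 (Logged data).** *For every design matrix and every $W\ge1$, LEAP is unbiased and*
$$n\mathcal L_n\le V_W+CW^2\varepsilon .$$

**Theorem 3 (Model-robust design).** *For every context sequence and every number of actions, LEAP is design-unbiased and*
$$n\mathcal L_n\le(1+3\alpha)V+C\varepsilon^2/\alpha .$$
*Taking $\alpha=\varepsilon$ gives $n\mathcal R_n\le C\varepsilon$.*

**Theorem 4 (Full design).** *Let $W\ge1$.*

*(a) LEAP is unbiased and $n\mathcal L_n\le V_W+CW^2\sqrt{A\varepsilon}$.*

*(b) There is an unbiased algorithm, not claimed to be computationally efficient, with $n\mathcal L_n\le V_W+CW^2(A\log 3A)^{1/4}\sqrt\varepsilon$.*

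**Discussion of Regret:** Fix $\kappa$, and in Theorem 4 fix $A$. If the oracle's weights are bounded, each bound gives $n\mathcal L_n\le V+o(1)$ as soon as $n/d\to\infty$. The same holds when the squared weights are only uniformly integrable, by letting $W$ grow slowly. Thus adapting to the noise takes the same order of samples as estimating $\theta_*$.

With one context, Theorem 3 competes with the stratified sampling oracle of Carpentier et al. (2015) even when $A\gg n$. That oracle is weaker than the PE oracle. Theorem 4 handles the PE oracle itself, and it is useful when contexts are many and actions per context are few. Theorem 5 shows that its dependence on $A$ cannot be removed.

**Proof (Overview) of Theorems 2–4.** For logged data, we follow the best cost that is still achievable given the frozen weights. Freezing a slightly wrong weight forces a repair on the unread rows. The reading order cancels the factor $1/\Pi_{ii}$ in the cost of this repair, which removes any need for a leverage condition.

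For the model-robust design, the excess variance is bounded directly by the tracking error. For the full design, the barrier in (1) transfers accuracy from the learner's actions to the oracle's. Part (b) runs exponential weights over the sketches from the motivating example. The full proofs are in Appendices B.3–B.5. ∎

### 4.3 Lower Bound

**Theorem 5 (Lower bound).** *There is a universal $n_0$ with the following property. Let $2\le A\le d/2$, and let $n$ be a multiple of 4 with $n_0\le n\le d^3/(4A)$. In each case below, there are features and a target such that every learner suffers the stated regret for some $\theta_*$ and $\Sigma_*\succ0$. The noise is Gaussian, with variances in $[1/4,3/4]$.*

*(a) Logged data ($A=2$): $n\mathcal R_n\ge c\min\{1,\sqrt{d/n}\}$. The oracle has $|h|\le2$.*

*(b) Model-robust design ($A=2$): $n\mathcal R_n\ge c\min\{1,\sqrt{d/n}\}$.*

*(c) Full design: $n\mathcal R_n\ge c\min\{1,(Ad/n)^{1/4}\}$. The oracle has $h\equiv1$.*

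*Moreover, suppose that $\Sigma_*$ is only required to be symmetric, with the variances in the same interval. Then, for $A=2$, all three problems have $n\mathcal R_n\ge c$ for every multiple of 4 with $n_0\le n\le d^2$.*

Parts (a) and (c) allow biased and nonlinear estimators. Part (b) covers every design-unbiased procedure.

**Proof (Overview).** We build a positive definite family that contains order $kd$ independent $A$-armed problems, each with a variance gap of order $k^{-1/2}$. For $k\asymp\sqrt{n/(Ad)}$, the budget is too small to solve them. Failure costs the gap in the full design, and the squared gap in the other two problems. The full proof is in Appendix C. ∎

## 5 CONCLUSIONS AND FUTURE DIRECTIONS

We showed that a positive semidefinite quadratic variance model can be exploited with order $d$ samples. We also found the minimax regret, up to logarithms, against three oracles for budgets between linear and cubic in $d$. Learning only the weights or only the allocation costs $\sqrt d\,n^{-3/2}$. Learning both costs $(Ad)^{1/4}n^{-5/4}$.

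Two questions remain for the full design. LEAP needs a budget of order $A^2d$ up to logarithms, whereas $Ad$ is optimal, and we do not know whether an efficient algorithm can close this gap. We also do not know whether the same rate is possible when $\rho$ is unknown.

## A APPENDIX

### A.1 Related Works and Motivations

The closest works are Mukherjee et al. (2024) and Weltz et al. (2023). Both control the variance error on every action. We control it only on average along the learner's own actions, and this is what permits a linear budget. Our proofs use no result from either paper. The lower bound stated by Mukherjee et al. does not conflict with ours. It carries the smallest eigenvalue of $ww^\top$ as a factor, and this is zero for $d\ge2$.

In fixed dimension, estimated weights are classically known to be asymptotically efficient (Carroll, 1982; Robinson, 1987). High-dimensional results use further structure, such as sparsity (Kolar and Sharpnack, 2012) or rank one (Chaudhuri et al., 2017; Baby et al., 2023). Approximately low-rank matrices can also be recovered from quadratic measurements with independent sub-Gaussian coordinates (Cai and Zhang, 2015).

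For adaptive Neyman allocation, Li and Simchi-Levi (2026) bound the regret in terms of assumed estimation rates for the conditional moments. Chen et al. (2025) obtain normalized regret $\sqrt{d/n}$ for deterministic outcomes, against an oracle with one assignment probability for all users. Our rewards are stochastic, but our oracle's allocation varies with the context.

Log-determinant updates come from metric learning (Davis et al., 2007; Jain et al., 2008), and they were used for bandit PCA by Kotłowski and Neu (2019). Regret of order $\sqrt{dn}$, up to logarithms, for predicting matrix entries is due to Hazan et al. (2012). Christiano (2014) and Moridomi et al. (2017) obtain it with the log-determinant. Theorem 1 adapts this idea to relative error, arbitrary features and unknown means.

The reading order for logged data is the reverse volume sampling of Dereziński and Warmuth (2018). The barrier in (1) follows Foster et al. (2020), and (2) is a doubly robust estimator (Dudík et al., 2014). Theorem 4(b) combines EXP4 (Auer et al., 2002) with the sketch of Johnson and Lindenstrauss (1984). Theorem 5(b) uses a sequential version of the argument of Godambe and Joshi (1965).

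### A.2 Probability Tools

Besides Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, we use three standard facts.

**Chi-square tails** (Laurent and Massart, 2000). For $u>0$, $\ \mathbb P\big(|\chi_k^2/k-1|>2\sqrt{u/k}+2u/k\big)\le2e^{-u}$.

**Exponential weights.** Let $\ell_t\ge0$ and $dQ_{t+1}\propto e^{-\beta\ell_t}dQ_t$. Every distribution $P$ satisfies
$$
\sum_tQ_t(\ell_t)\le\sum_tP(\ell_t)+\frac{\mathrm{KL}(P\|Q_1)}\beta+\frac\beta2\sum_tQ_t(\ell_t^2).
$$

**Van Trees inequality** (Gill and Levit, 1995). Give $\vartheta$ the prior density $\frac{15}{16}(1-\vartheta^2)^2$ on $[-1,1]$, whose Fisher information is 10. In a regular model with prior-averaged Fisher information $I$, every estimator of $\vartheta$ has Bayes MSE at least $1/(I+10)$.

## B Regret Proofs

### B.1 Variance Tracking (Theorem 1)

**Step 1 (Potential).** Define
$$
\Phi_t=\operatorname{tr}(\Sigma_t^{-1}\Sigma_\lambda)-\log\det(\Sigma_t^{-1}\Sigma_\lambda)-d+\|\theta_*-\theta_t\|^2_{\Sigma_t^{-1}}\ \ge0 .
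$$
First-order optimality of $\Sigma_1$ gives $\operatorname{tr}(\Sigma_1^{-1}\Sigma)\le d$ for all $\Sigma\in\mathcal K$. Both $\Sigma_*$ and $\theta_*\theta_*^\top$ lie in $\mathcal K$, and $\Sigma_\lambda\succeq\lambda\Sigma_1$. Hence $\Phi_1\le\lambda d+d\log(1/\lambda)+d\le D$.

**Step 2 (Reduction to one dimension).** Condition on the past, on $x=x_t$ and on $\eta=\eta_t$. Put
$$u=\frac{\nu(x)}{\nu_t(x)},\qquad \delta=\frac{\mu(x)-\mu_t(x)}{\sqrt{\nu_t(x)}},\qquad M=u+\delta^2 .$$
Then $\mathbb Ez=\delta$ and $\mathbb Ez^2=M$. Since $\kappa\ge3$, adding independent Gaussian noise keeps the kurtosis at most $\kappa$. Minkowski's inequality therefore gives $\mathbb Ez^4\le(|\delta|+\kappa^{1/4}\sqrt u)^4\le4\kappa M^2$.

Because $\psi\le1/2$, we have $\Sigma_{t+1}\succ0$ and $x^\top\Sigma_{t+1}x=\nu_t(x)/(1-\psi)$. The trace term of $\Phi$ changes by $-\psi u$, and the determinant term changes by $-\log(1-\psi)$. Before the projection, the last term changes by
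$$-\psi\delta^2-2\eta\delta z+\eta^2z^2/(1-\psi).$$
The projection can only decrease it, since $\theta_*\in\Theta$. Using $-\log(1-\psi)\le\psi+\psi^2$ for $\psi\le1/2$, we get
$$
\mathbb E[\Phi_{t+1}-\Phi_t]\le\mathbb EH(\psi)-2\eta\delta^2+2\eta^2M,\qquad H(\psi)=\psi^2-(M-1)\psi. \tag{3}
$$

**Step 3 (Drift).** Suppose that $X\ge0$ has $\mathbb EX^2\le16\kappa$, and let $\chi=\min\{\eta(X-1),1/2\}$. Since $(X-1)^2\le X^2+1$ and $(y-1/2)_+\le y^2/2$ for all real $y$,
$$
\mathbb E\chi^2\le17\kappa\eta^2,\qquad 0\le\eta(\mathbb EX-1)-\mathbb E\chi\le8.5\,\kappa\eta^2. \tag{4}
$$

If $M\le2$, apply (4) with $X=z^2$. As $|M-1|\le1$, the right side of (3) is at most
$$-\eta(M-1)^2-2\eta\delta^2+30\kappa\eta^2 .$$

If $M>2$, apply (4) with $X=2z^2/M$. Then $\chi\le\psi$, and $H$ is decreasing on $(-\infty,1/2]$, so $H(\psi)\le H(\chi)$. The bound $\eta\le1/(40\kappa)$ gives $\mathbb E\chi\ge3\eta/4$ and $2\eta^2M\le\eta(M-1)/4$. The right side of (3) is then at most
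$$-\tfrac\eta2(M-1)-2\eta\delta^2+17\kappa\eta^2 .$$

In both cases the drift is at most $-\frac\eta2(\sqrt M-1)^2-2\eta\delta^2+30\kappa\eta^2$.

**Step 4 (Summation).** Since $|\sqrt M-\sqrt u|\le|\delta|$,
$$e_t(x)=(\sqrt u-1)^2+\delta^2\le2(\sqrt M-1)^2+3\delta^2 .$$
So the drift is at most $-\eta e_t(x)/4+30\kappa\eta^2$. Summing over $t$ and using $\Phi\ge0$ proves the first claim. Substituting $\eta=\varepsilon/(40\kappa)$ and $D=n\varepsilon^2/\kappa$ proves the second. ∎

### B.2 Clipping and the Cost Function

Let $\hat e_t$ be $e_t$ with $\nu_t$ replaced by $\hat\nu_t$. Let $m_t=\nu+(\mu_t-\mu)^2$. We have $\nu\le2$ and $|\mu_t-\mu|\le2$, so $m_t\le6$.

**Lemma 1.** *On every feature, $\hat e_t\le6e_t$. Moreover, $(f-\hat\nu_t)^2\le C\hat\nu_te_t$ for $f\in\{\nu,m_t\}$.*

**Proof.** If $\nu_t\le9$, then $\hat e_t=e_t$. Otherwise $e_t\ge(1-\sqrt2/3)^2\ge1/4$, while $\hat e_t\le13/9$. For either choice of $f$, we have $(\sqrt f-\sqrt{\hat\nu_t})^2\le2\hat\nu_t\hat e_t$ and $(\sqrt f+\sqrt{\hat\nu_t})^2\le36$. ∎

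The following properties are immediate from the definition of $\phi_f$.

- **(P1)** $fh^2\le\phi_f(h)\le fh^2+9(h^2-W^2)_+$.
- **(P2)** $\phi_f-\phi_{f'}=(f-f')q$, where $0\le q\le2W^2$ and $q$ is $2W$-Lipschitz.
- **(P3)** $\phi_f$ is continuously differentiable and piecewise quadratic, with $2f\le\phi_f''\le36$. For $|h|>W$, $\phi_f''\ge18$.

By (P1), (P2) and $\nu\le\sigma^2+\lambda$,
$$
\inf_{\text{plans}}J_\nu\le V_W+2\lambda W^2\le V_W+2\varepsilon W^2. \tag{5}
$$

### B.3 Regret on Logged Data (Theorem 2)

Write $\nu_i=\nu(x_i)$. Let $F_t$ be the minimum of $\sum_i\phi_{\nu_i}(h_i)$ over the plans that agree with the weights frozen before step $t$. Let $h^t$ be the minimizer. The gradient of this objective at $h^t$ is orthogonal to $N_t$.

Each selected index has $\Pi^t_{ii}>0$, so each step lowers $n_t=\dim N_t$ by one. Thus $n_t=n-d-t+1$. If $U_t$ is the set of unread rows, then
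$$
\sum_{i\in U_t}(1-\Pi^t_{ii})=|U_t|-n_t=d. \tag{6}
$$

**Step 1 (Gap of the current plan).** Fix $t$, and write $\Pi=\Pi^t$, $\hat\nu_i=\hat\nu_t(x_i)$ and $g=\hat h^t-h^t\in N_t$. Define
$$B_i=\phi_{\nu_i}(h_i^t+g_i)-\phi_{\nu_i}(h_i^t)-\phi'_{\nu_i}(h_i^t)\,g_i\ \ge0 .$$
By the orthogonality above, $G_t:=\sum_i\phi_{\nu_i}(\hat h_i^t)-F_t$ equals $\sum_iB_i$. The optimality of $\hat h^t$ for $\hat\nu$, together with (P2) and (P3), gives
$$
G_t\le\sum_{i\in U_t}\Big\{(\nu_i-\hat\nu_i)\big(q(\hat h_i^t)-q(h_i^t)\big)-\hat\nu_ig_i^2\Big\}.
$$
Each summand is at most $18W^2$. By Lemma 1, it is also at most
$$2W|\nu_i-\hat\nu_i||g_i|-\hat\nu_ig_i^2\le W^2(\nu_i-\hat\nu_i)^2/\hat\nu_i\le CW^2e_t(x_i).$$
Average these two bounds with weights $1-\Pi_{ii}$ and $\Pi_{ii}$, and use (6):
$$
G_t\le CW^2\Big(d+\sum_i\Pi_{ii}e_t(x_i)\Big). \tag{7}
$$

**Step 2 (Cost of freezing a weight).** Suppose that $i$ is selected, and let $\Pi_{\cdot i}$ be the $i$th column of $\Pi$. The vector $h^t+g_i\Pi_{\cdot i}/\Pi_{ii}$ is feasible at step $t+1$. Its $i$th coordinate moves by $g_i$. The other coordinates move by a total squared length of $g_i^2(1-\Pi_{ii})/\Pi_{ii}$. The first-order change of the objective vanishes, so (P3) gives
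$$F_{t+1}-F_t\le B_i+18g_i^2(1-\Pi_{ii})/\Pi_{ii}.$$

The curvature of $\phi_{\nu_i}$ is at least 18 outside an interval of length $2W$. Taylor's formula then gives $B_i\ge9(|g_i|-2W)_+^2$, and hence $g_i^2\le8W^2+B_i$. Averaging over the selected index $i_t$, and using (6) and (7),
$$
\mathbb E[F_{t+1}-F_t\mid\text{past}]\le\frac{19G_t+144W^2d}{n_t}\le CW^2\Big(\frac d{n_t}+\mathbb E[e_t(x_{i_t})\mid\text{past}]\Big).
$$

**Step 3 (Summation).** Let $T=n-2d$. Then $\sum_{t\le T}d/n_t\le d\log(n/d)$ and $G_{T+1}\le36W^2d$. Theorem 1 applies because unread rewards are independent of the past. By (P1), the final weights satisfy
$$\mathbb E\sum_ih_i^2\sigma^2(x_i)\le\mathbb E[F_{T+1}+G_{T+1}]\le F_1+CW^2(D+n\varepsilon).$$

The final weights form a plan, so $Y_n-w^\top\theta_*=\frac1n\sum_ih_i(r_i-\mu(x_i))$. In reading order, this is a sum of martingale differences. Hence $Y_n$ is unbiased and $n^2\mathcal L_n=\mathbb E\sum_ih_i^2\sigma^2(x_i)$. Finally, $F_1=n\inf J_\nu$ and $D\le n\varepsilon$, so (5) completes the proof. ∎

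### B.4 Regret of the Model-Robust Design (Theorem 3)

In this subsection, $\mathbb E_{b_t}$ averages over the action at context $s_t$. We have $b_th_t=\pi$, and $b_t>0$ wherever $\pi>0$. So for any reward table, the $t$th term of (2) has conditional mean $\sum_a\pi(a\mid s_t)r_t(a)$. This proves design-unbiasedness.

Let $R_t=\sum_a\pi(a\mid s_t)\sqrt{\nu(x(s_t,a))}$ and $X_t=S_t^2\,\mathbb E_{b_t}\hat e_t$. Under $b_t$, the ratio $\sqrt{\nu/\hat\nu_t}$ has mean $R_t/S_t$. Its variance is at most its mean squared distance from 1. Under Assumption 1, the conditional variance of the $t$th term of (2) is therefore at most
$$
\mathbb E_{b_t}[h_t^2m_t]=S_t^2\,\mathbb E_{b_t}[m_t/\hat\nu_t]\le R_t^2+X_t. \tag{8}
$$
Jensen's inequality gives $(S_t-R_t)^2\le X_t$, so $S_t^2\le2R_t^2+2X_t$.

Write $\eta_t=\eta S_t^2$ with $\eta=\alpha/(26000\kappa)$. Since $S_t\le3$, Theorem 1 and Lemma 1 give
$$
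\mathbb E\sum_tX_t\le\frac{24D}\eta+6480\,\kappa\eta\,\mathbb E\sum_tS_t^2\le\frac{24D}\eta+\frac\alpha2\sum_tR_t^2+\frac12\,\mathbb E\sum_tX_t .
$$
The middle expression is finite, so we may rearrange to get $\mathbb E\sum_tX_t\le C\kappa D/\alpha+\alpha\sum_tR_t^2$. By (8),
$$n^2\mathcal L_n\le(1+\alpha)\sum_tR_t^2+C\kappa D/\alpha .$$
Since $\sqrt\nu\le\sigma+\sqrt\lambda$, we have $\sum_tR_t^2\le(1+\alpha)nV+2d/\alpha$. This proves the first claim. The second follows because $V\le1$. ∎

### B.5 Regret of the Full Design (Theorem 4)

**Proof of (a).** Each term of (2) has conditional mean $v(\pi)$. Its conditional variance is at most $\mathbb E_{b_t}[h_t^2m_t]\le J_{m_t}(b_t,h_t)$.

The objective (1) is continuous with compact sublevel sets, so it has a minimizer, and $b_t>0$. Fix any plan $(b,h)$. In the coordinates $(b,bh)$, the plans form a convex set, and $J_{\hat\nu_t}$ is convex because it is a sum of perspectives of convex functions. Optimality along the segment from $(b_t,h_t)$ to $(b,h)$ gives
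$$J_{\hat\nu_t}(b_t,h_t)\le J_{\hat\nu_t}(b,h)+\frac A\gamma-\frac1\gamma\,\mathbb E_b[1/b_t].$$
By (P2), the AM–GM inequality and $b\le1$,
$$J_{\hat\nu_t}(b,h)-J_\nu(b,h)\le2W^2\,\mathbb E_b|\hat\nu_t-\nu|\le\frac1\gamma\,\mathbb E_b[1/b_t]+\gamma W^4\,\mathbb E_{b_t}(\hat\nu_t-\nu)^2 .$$
Also $J_{m_t}(b_t,h_t)\le J_{\hat\nu_t}(b_t,h_t)+2W^2\,\mathbb E_{b_t}|m_t-\hat\nu_t|$. Adding these three inequalities and applying Lemma 1,
$$
J_{m_t}(b_t,h_t)\le J_\nu(b,h)+\frac A\gamma+C\gamma W^4\,\mathbb E_{b_t}e_t+CW^2\sqrt{\mathbb E_{b_t}e_t}.
$$
Here $\mathbb E_{b_t}e_t$ is the conditional mean of $e_t(x_t)$. Average over $t$ and take expectations. Theorem 1, Jensen's inequality, the choice of $\gamma$ and (5) give the claim. ∎

**Proof of (b).** Let $L=\log3A$. If $AL\varepsilon^2>1$, run $\pi$ and average the rewards, which gives $n\mathcal L_n\le2$. Otherwise set $k=\lceil\sqrt{L/A}/\varepsilon\rceil$, so that $k\ge L\ge1$.

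**Step 1 (Algorithm).** An expert is a tuple $\xi=(g_1,\dots,g_k,\theta_\xi)\in(\mathbb R^d)^k\times\Theta$. Let $\nu_\xi(x)$ be $\min\{9,\frac1k\sum_j(g_j^\top x)^2\}$, rounded up to a multiple of $1/k$. Only finitely many such functions occur. For each of them, fix a plan $p_\xi=(b_\xi,h_\xi)$ that minimizes $J_{\nu_\xi}$ to within $1/k$. Comparison with the plan $(\pi,1)$ shows that $J_{\nu_\xi}(p_\xi)\le10$.

Start from $Q_1=N(0,\Sigma_1)^{\otimes k}\otimes\mathrm{Unif}(\Theta)$. In round $t$, draw an expert from $Q_t$, follow its plan, and use its $\theta_\xi$ as $\theta_t$ in (2). Let $\bar b_t=\int b_\xi\,dQ_t$. Update $Q_t$ by exponential weights, with $\beta=W^{-2}\sqrt{kD/(\kappa An)}$ and
$$
\ell_t(\xi)=9\,\mathbb E_{b_\xi}\big[h_\xi^2-q(h_\xi)\big]+\frac{b_\xi(a_t\mid s_t)}{\bar b_t(a_t\mid s_t)}\,q\big(h_\xi(s_t,a_t)\big)\,(r_t-x_t^\top\theta_\xi)^2 .
$$

**Step 2 (Learning error).** Let $m_\xi(x)=\sigma^2(x)+(x^\top\theta_\xi-\mu(x))^2\le5$. Given the expert drawn, the $t$th term of (2) is unbiased and has variance at most $J_{m_\xi}(p_\xi)$. For almost every $\xi$, this quantity is also the conditional mean of $\ell_t(\xi)$ given the past.

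The first term of $\ell_t$ is at most 10, and the residual has fourth moment at most $C\kappa$. Also $\sum_a\int b_\xi^2\,dQ_t/\bar b_t\le A$ at each context. Hence $\mathbb E\,Q_t(\ell_t^2)\le C\kappa AW^4$.

Compare with $P=N(0,\Sigma_\lambda)^{\otimes k}\otimes\mathrm{Unif}\big((1-\lambda)\theta_*+\lambda\Theta\big)$. Step 1 of Appendix B.1 gives $\mathrm{KL}(P\|Q_1)\le kD/2+d\log(1/\lambda)\le2kD$. Under $P$ we have $m_\xi\le\nu+4\lambda^2$. The exponential weights inequality yields
$$n\mathcal L_n\le\int J_\nu(p_\xi)\,dP+CW^2\sqrt{Ak}\,\varepsilon .$$

**Step 3 (Sketching error).** Let $\zeta_\xi=\mathbb E_{s\sim\rho}\max_a|\nu_\xi-\nu|$. Applying (P2) twice gives
$$J_\nu(p_\xi)\le\inf J_\nu+1/k+4W^2\zeta_\xi .$$
Under $P$, the average $\frac1k\sum_j(g_j^\top x)^2$ has the law of $\nu(x)\chi^2_k/k$. The chi-square tail bound and a union bound over the $A$ actions give $\int\zeta_\xi\,dP\le C\sqrt{L/k}$. With (5),
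$$n\mathcal L_n\le V_W+CW^2\big(\sqrt{L/k}+\sqrt{Ak}\,\varepsilon\big)\le V_W+CW^2(AL)^{1/4}\sqrt\varepsilon .\qquad∎$$

## C Regret Lower Bound

**Step 1 (Environment).** Put
$$k=\max\big\{1,\lfloor\sqrt{n/(Ad)}\rfloor\big\},\qquad \Delta=\frac1{200\sqrt k},\qquad p=d-1-kA .$$
Then $kA\le d/2$ and $p\ge d/4$. Label an orthonormal basis of $\mathbb R^d$ by $u_0$, by $u_{i,a}$ for $i\le k$ and $a\le A$, and by $f_j$ for $j\le p$.

A *cell* is a pair $(i,j)$, and there are $N=kp$ cells. A context is a cell together with a sign $\zeta=\pm1$. Its features are
$$x\big((i,j,\zeta),a\big)=u_0+\zeta(u_{i,a}+f_j).$$
The target policy is uniform and $\theta_*=\vartheta u_0$ with $|\vartheta|\le1$, so every reward has mean $v(\pi)=\vartheta$.

Give the cells independent uniform labels $\omega_{ij}\in\{1,\dots,A\}$. Define a matrix $\mathbf M$ by $\mathbf Mu_0=0$, $\mathbf Mu_{i,a}=u_{i,a}$ and $\mathbf Mf_j=-\Delta\sum_iu_{i,\omega_{ij}}$. Set
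$$\Sigma_*=\tfrac1{12}I+\tfrac14\mathbf M^\top\mathbf M\succ0 .$$
In cell $(i,j)$, action $\omega_{ij}$ has variance $\sigma_-^2$ and the other actions have variance $\sigma_+^2$, where
$$\sigma_+^2=(2+k\Delta^2)/4,\qquad\sigma_-^2=\sigma_+^2-\Delta/2 .$$
Both lie in $[1/4,3/4]$, and $\beta:=\sigma_-^{-2}-\sigma_+^{-2}\ge\Delta/2$. The relative entropy between $N(\vartheta,\sigma_+^2)$ and $N(\vartheta,\sigma_-^2)$, in either order, is at most $(\sigma_+^2-\sigma_-^2)^2/(2\sigma_+^2\sigma_-^2)\le\Delta^2$. Since $n\le4k^2Ad$ and $k\le\sqrt n$,
$$
\sqrt n/40000\le n\Delta^2\le AN/1000. \tag{9}
$$

In Steps 2 and 4, $\vartheta$ has the prior from Appendix A.2. Suppose that the information is at most $n(1/V-\iota)$, with $n\iota\ge20$ and $V\ge1/4$. Then the van Trees inequality shows that, on average over the prior,
$$
n\mathcal L_n\ge(1/V-\iota/2)^{-1}\ge V+\iota/32. \tag{10}
$$

**Step 2 (Logged data).** Let $A=2$ and $w=u_0$. Form the design from blocks of four rows, each containing both signs and both actions of one cell, and cycle through the cells.

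Every plan has average weight 1. By Cauchy–Schwarz, its variance is at least the harmonic mean of $\sigma_+^2$ and $\sigma_-^2$. The weights proportional to $\sigma^{-2}$ attain this value, and they form a plan because the signs cancel. So $V$ is this harmonic mean, and the oracle has $h=V/\sigma^2\le2$.

Given the labels, the score for $\vartheta$ is $U=\sum_t(r_t-\vartheta)/\sigma^2(x_t)$, and $\mathbb EU^2=n/V$. With the labels integrated out, the score is $\mathbb E[U\mid\text{data}]$. The information is therefore
$$I=n/V-\mathbb E\operatorname{Var}(U\mid\text{data}).$$
Given $\vartheta$ and the data, the labels are independent, so the conditional variance is a sum over cells.

Consider a cell with $m$ rows. By (9), $m\Delta^2\le(4+n/N)\Delta^2\le1/50$. Let $q_1$ and $q_2$ be the densities of its rewards under the two labels. Pinsker's inequality gives $\mathrm{TV}(q_1,q_2)\le0.1$. Switching the label changes $U$ by $\pm\beta X$, where $X=\sum(-1)^{a_t}(r_t-\vartheta)$ is summed over the cell. So the cell contributes
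$$\beta^2\int X^2\frac{q_1q_2}{2(q_1+q_2)}\ \ge\ \frac{\beta^2}4\int X^2\min(q_1,q_2).$$
Under $q_1$, $X$ is a centered Gaussian with variance at least $m/4$. Thus $X^2\ge m/16$ with probability above $0.6$, and the contribution is at least $\beta^2m/128$.

Summing over cells gives $I\le n(1/V-\Delta^2/512)$. By (9), inequality (10) applies once $n\ge n_0$. Hence $n\mathcal R_n\ge c\Delta^2$ for some instance, which is (a).

**Step 3 (Model-robust design).** Let $A=2$ and $\vartheta=0$, and let the contexts cycle through the cells. Then $V=(\sigma_++\sigma_-)^2/4$. Fix the labels, and generate a full table of independent Gaussian rewards $r_t(a)$ with variances $\sigma_t^2(a)$. We may assume that $\mathbb EY_n^2<\infty$.

Let $\bar b_t(a)$ be the probability that $a_t=a$ given the table. It is a function of the rows before $t$, and this function does not depend on the labels. For $\tau>0$, put $h_t(a)=1/(2\max\{\bar b_t(a),\tau\})$ and
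$$U=\sum_th_t(a_t)r_t(a_t),\qquad U'=\sum_{t,a}h_t(a)r_t(a),\qquad Q=\tfrac12\sum_{t,a}\mathbb E[h_t(a)]\,\sigma_t^2(a).$$
We use three facts.

- The terms of $U$ are martingale differences and $\bar b_th_t\le1/2$. So $\mathbb EU^2\le Q$.
- Design-unbiasedness gives $\mathbb E[Y_n\mid\text{table}]=\frac1{2n}\sum_{t,a}r_t(a)$. So $\mathbb E[Y_nU']=Q/n$.
- The variable $Y_nh_t(a)\mathbf 1\{a_t\ne a\}$ does not depend on $r_t(a)$. So $\mathbb E[Y_n(U'-U)]=0$.

Cauchy–Schwarz now gives $n^2\mathcal L_n\ge Q$. Let $\tau\downarrow0$, and write $b_t^*(a)=\sigma_t(a)/(\sigma_++\sigma_-)$. Then
$$
n^2\mathcal L_n\ge V\sum_t\mathbb E\sum_a\frac{b_t^*(a)^2}{\bar b_t(a)}\ge nV+4V\sum_t\mathbb E\big(\bar b_t(1)-b_t^*(1)\big)^2 .
$$
Switching the label of the current cell moves $b_t^*(1)$ by at least $\Delta/8$. That cell has been visited at most $n/N$ times before round $t$. By (9) and Pinsker's inequality, the switch changes the law of the earlier rows by at most $1/2$ in total variation.

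Averaged over the two labels, $\bar b_t(1)$ therefore misses $b_t^*(1)$ by at least $\Delta/16$ with probability at least $1/4$. Averaging over all labels gives $n\mathcal R_n\ge c\Delta^2$ for some instance, which is (b).

**Step 4 (Full design).** Let $\rho$ be uniform, so that $w=u_0$. Every plan has $\mathbb E_bh=1$, and hence variance at least $\sigma_-^2$. Taking action $\omega_{ij}$ with weight 1 attains this value. So $V=\sigma_-^2$.

Fix $\vartheta$, a cell, and the labels of all other cells. Let $P_a$ be the law of the interaction when this cell has label $a$. Let $P_0$ be the law when all its actions have variance $\sigma_+^2$. If $T_a$ counts the pulls of action $a$ in the cell, then $\mathrm{KL}(P_0\|P_a)\le\Delta^2\,\mathbb E_0T_a$ and $\sum_a\mathbb E_0T_a=n/N$. The context $s_t$ is independent of the past, so Pinsker's and Jensen's inequalities give
$$
\frac1A\sum_aP_a(a_t=a\mid s_t\text{ is in the cell})\le\frac1A+\sqrt{\frac{n\Delta^2}{2AN}}\le\frac34 .
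$$
On average, at least a quarter of the rounds therefore have variance $\sigma_+^2$.

Given the labels, the score for $\vartheta$ is a martingale, and the information is $\mathbb E\sum_t\sigma^{-2}(x_t)$. Its average over the labels is at most $n(1/V-\beta/4)\le n(1/V-\Delta/8)$. Apply the van Trees inequality for each labeling, and then Jensen's inequality. This gives (10) with $\iota=\Delta/8$. Hence $n\mathcal R_n\ge c\Delta$ for some instance, which is (c).

**Step 5 (Indefinite matrices).** Take $A=2$, $k=\lfloor d/4\rfloor$ and $\Delta=1/200$, and subtract $(k\Delta^2/4)\,u_0u_0^\top$ from $\Sigma_*$. The variances become $1/2$ and $1/2-\Delta/2$. Since $N\ge d^2/32$, inequality (9) holds for all $n\le d^2$. Steps 2–4 apply unchanged, and $\Delta$ is now a constant. ∎
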